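# A Short Convergence Proof for the Generalized Lanczos Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of [Zhang, Shen and Li, *SIAM J. Optim.*, 27:2110–2142 (2017)] for the generalized Lanczos trust-region (GLTR) method has two parts. The first describes the objective value at Lanczos breakdown. The second, for nondegenerate problems, bounds the errors in the objective value and in the solution by the smaller of two quantities. One comes from Chebyshev polynomials, and the other from the best uniform approximation of $1/(x-\eta)$. We give a short proof of both parts with the original constants, assuming exact arithmetic and a nonzero gradient as the original proof does. The first part follows from a single trial vector. Both bounds in the second part follow from a single stronger estimate, in terms of the distance from the solution to the line spanned by the gradient. No best approximation theorem is used, and the bounds hold whether or not the iterate or the solution lies on the boundary.

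**Key words.** Trust-region subproblem, Lanczos method, Krylov subspace, Chebyshev polynomial, convergence

**AMS subject classifications.** 90C20, 90C06, 65F10

## 1 Introduction

Given $H=H^\top\in\mathbb R^{n\times n}$, a nonzero $g\in\mathbb R^n$ and $\Delta>0$, the *trust-region subproblem* (TRS) is

$$
\min_{\|x\|\le\Delta} f(x),\qquad f(x):=\tfrac12x^\top Hx+g^\top x. \tag{1.1}
$$

For large $n$, a standard solver is the GLTR method of Gould, Lucidi, Roma and Toint [4], which solves (1.1) on a growing sequence of Krylov subspaces.

Zhang, Shen and Li [10, Theorem 4.2] established its linear convergence in the nondegenerate case and described its final iterate in all cases. Their proof starts from a lemma that compares the iterate with a rescaled Krylov vector, and then makes four separate arguments:

1. a Chebyshev estimate, for the first error bound;
2. the Chebyshev–Bernstein solution of the best approximation problem for $1/(x-\eta)$, for the second error bound;
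3. results of [4] and a secular function, for exactness at breakdown in the nondegenerate case;
4. a block reduction of $H$ and a pseudoinverse computation, for the degenerate case.

Several other analyses have appeared since. Carmon and Duchi [1] give a short proof that the objective error is at most $36[f(0)-f(s_{\rm opt})]e^{-4(k+1)/\sqrt\varkappa}$, in the notation below, and they also prove a sublinear rate. Jia and Wang [6] bound the multiplier error and the residual, and obtain another objective bound by a shorter argument than that of [10]. Feng and Wu [2] refine the residual, solution and multiplier bounds of [6]. Gould and Simoncini [5] estimate objective errors and residuals for regularized quadratic problems. The short arguments in [1, 6] prove different inequalities from those of [10]. We know of no earlier proof of the second bound of [10] that avoids the best approximation problem.

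Our goal is to prove the whole theorem of [10] with less machinery. Arguments 3 and 4 are replaced by evaluating $f$ at one vector. Arguments 1 and 2 are replaced by one estimate, Theorem 4.1, of which both bounds are elementary consequences.

The tools are known. Identity (2.2) below is the usual completion of the square; see [10, (4.13)] and [1, (6)]. The comparison with a rescaled Krylov vector is taken from [10, Theorem 4.1]. The Chebyshev estimate is the classical one for conjugate gradients [9, Section 6.11], and [6, Lemma 4.2] applies it to the distance from the solution to the Krylov subspace. Normalized projections and angles are familiar from Rayleigh–Ritz theory [8]. What we add is the observation that the Chebyshev estimate alone gives both bounds, provided that it starts from the best multiple of $g$ and that the cost of rescaling is computed exactly.

Section 2 recalls the optimality conditions. Section 3 defines the iterates and treats breakdown. Section 4 proves the error bounds, assembles the theorem, and extends it to weighted norms. Section 5 concludes.

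**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the Moore–Penrose inverse, and $\theta_1\le\dots\le\theta_n$ for the eigenvalues of $H$. Arithmetic is exact throughout.

## 2 Optimality conditions

The following classical theorem defines the multiplier that appears in the error bounds. It is the only result on TRS that we use.

**Theorem 2.1** ([3, 7]). *A vector $s_{\rm opt}$ with $\|s_{\rm opt}\|\le\Delta$ solves (1.1) if and only if, for some $\lambda_{\rm opt}\ge0$,*

$$
H_{\rm opt}:=H+\lambda_{\rm opt}I\succeq0,\qquad H_{\rm opt}s_{\rm opt}=-g,\qquad \lambda_{\rm opt}(\Delta-\|s_{\rm opt}\|)=0. \tag{2.1}
$$

Completing the square in $f(x)+\frac12\lambda_{\rm opt}\|x\|^2$ and using (2.1) gives, for every $x\in\mathbb R^n$,

$$
f(x)-f(s_{\rm opt})=\tfrac12(x-s_{\rm opt})^\top H_{\rm opt}(x-s_{\rm opt})+\tfrac12\lambda_{\rm opt}\big(\Delta^2-\|x\|^2\big). \tag{2.2}
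$$

The last term is nonnegative if $x$ is feasible, and it vanishes if $\|x\|=\|s_{\rm opt}\|$.

Problem (1.1) is *nondegenerate* if $H_{\rm opt}$ is positive definite. Otherwise it is *degenerate*, and then $\theta_1=-\lambda_{\rm opt}\le0$.

**Remark 2.1.** This agrees with [10], where the degenerate case is described by three conditions: $\theta_1\le0$, $g\perp\ker(H-\theta_1I)$, and $\|(H-\theta_1I)^\dagger g\|\le\Delta$. If $H_{\rm opt}$ is singular, they follow from (2.1). If they held with $H_{\rm opt}$ nonsingular, then $\lambda_{\rm opt}>-\theta_1\ge 0$ would give the contradiction $\Delta=\|H_{\rm opt}^{-1}g\|<\|(H-\theta_1I)^\dagger g\|\le\Delta$.

## 3 The truncated Lanczos approach

The $k$th iterate of the truncated Lanczos approach, which GLTR implements, is

$$
s_k\in\operatorname*{arg\,min}_{x\in\mathcal K_k,\ \|x\|\le\Delta}f(x),\qquad \mathcal K_k:=\operatorname{span}\{g,Hg,\dots,H^kg\}. \tag{3.1}
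$$

We need nothing about how it is computed. Replacing $H$ by $H_{\rm opt}$ does not change $\mathcal K_k$. The Lanczos process breaks down at the first index $k_{\max}$ with $\mathcal K_{k_{\max}+1}=\mathcal K_{k_{\max}}$, and this subspace is invariant under $H$.

**Lemma 3.1.** *In both the degenerate and the nondegenerate case,*

$$
0\le f(s_{k_{\max}})-f(s_{\rm opt})\le\tfrac12\lambda_{\rm opt}\big(\Delta^2-\|H_{\rm opt}^\dagger g\|^2\big). \tag{3.2}
$$

*Proof.* Let $x=-H_{\rm opt}^\dagger g$. By interpolation at the eigenvalues, $H_{\rm opt}^\dagger$ is a polynomial in $H$, so $x\in\mathcal K_{k_{\max}}$. Also $x=H_{\rm opt}^\dagger H_{\rm opt}s_{\rm opt}$ is the orthogonal projection of $s_{\rm opt}$ onto the range of $H_{\rm opt}$. Hence $\|x\|\le\Delta$ and $H_{\rm opt}(x-s_{\rm opt})=0$. Thus $f(s_{\rm opt})\le f(s_{k_{\max}})\le f(x)$, and (2.2) gives (3.2). □

## 4 Convergence analysis

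For a nondegenerate problem with $\theta_1<\theta_n$, the extreme eigenvalues $a=\theta_1+\lambda_{\rm opt}$ and $b=\theta_n+\lambda_{\rm opt}$ of $H_{\rm opt}$ satisfy $0<a<b$. Put

$$
\varkappa=\frac ba,\qquad \eta=\frac{b+a}{b-a},\qquad \Gamma=\eta+\sqrt{\eta^2-1}=\frac{\sqrt\varkappa+1}{\sqrt\varkappa-1}. \tag{4.1}
$$

The Chebyshev polynomial $\mathscr T_k$ has degree $k$ and is defined by $\mathscr T_k\big(\frac{z+z^{-1}}2\big)=\frac{z^k+z^{-k}}2$. Taking $|z|=1$ and $z=\Gamma$ shows that

$$
|\mathscr T_k|\le1\ \text{ on }[-1,1],\qquad \mathscr T_k(\eta)=\tfrac12\big(\Gamma^k+\Gamma^{-k}\big). \tag{4.2}
$$

### 4.1 A single error bound

The errors will be measured against

$$
d:=\min_{\alpha\in\mathbb R}\|s_{\rm opt}+\alpha g\|.
$$

**Theorem 4.1.** *Suppose that (1.1) is nondegenerate and $\theta_1<\theta_n$. Then for $0\le k\le k_{\max}$,*

$$
\frac a2\|s_k-s_{\rm opt}\|^2\le f(s_k)-f(s_{\rm opt})\le 2b\,\big(\Gamma^{-k}d\big)^2. \tag{4.3}
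$$

*Proof.* Write $s=s_{\rm opt}$, $A=H_{\rm opt}$ and $T=\mathscr T_k(\eta)$. The orthogonal projection of $s$ onto $\mathcal K_k$ is nonzero, because $g^\top s=-s^\top As<0$. Let $v$ be this projection rescaled to length $\|s\|$, and let $\varphi\in[0,\pi/2)$ be the angle between $v$ and $s$. The distance from $s$ to $\mathcal K_k$ is then $\|s\|\sin\varphi$.

The polynomial $r(t)=\mathscr T_k\big(\frac{a+b-2t}{b-a}\big)/T$ satisfies $\|r(A)\|\le1/T$ and $r(0)=1$. Write $r(t)=1+tq(t)$. Since $As=-g$, for every $\alpha$ we have

$$
s-r(A)(s+\alpha g)=\big(q(A)-\alpha r(A)\big)g\in\mathcal K_k.
$$

Choosing the best $\alpha$ gives

$$
\|s\|\sin\varphi\le d/T. \tag{4.4}
$$

As $d\le\|s\|$, it follows that $\sin\varphi\le1/T$. By (4.2), therefore, $T(1+\cos\varphi)\ge T+\sqrt{T^2-1}=\Gamma^k$, and

$$
\|v-s\|^2=2\|s\|^2(1-\cos\varphi)=\frac{2\|s\|^2\sin^2\varphi}{1+\cos\varphi}\le\frac{2d^2}{T\,\Gamma^k}\le\frac{4d^2}{\Gamma^{2k}}. \tag{4.5}
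$$

Finally, $v$ is feasible in (3.1) and $\|v\|=\|s\|$. Applying (2.2) to $s_k$ and to $v$ yields

$$
\frac a2\|s_k-s\|^2\le f(s_k)-f(s)\le f(v)-f(s)\le\frac b2\|v-s\|^2.
$$

Together with (4.5), this is (4.3). □

### 4.2 The theorem of Zhang, Shen and Li

We can now deduce [10, Theorem 4.2]. Item (ii) is stated there under the further hypothesis $\|s_{\rm opt}\|=\|s_k\|=\Delta$, which we do not need. The condition $\theta_1<\theta_n$ is implicit there, since the bound is otherwise undefined.

**Theorem 4.2.** *Let $s_0,\dots,s_{k_{\max}}$ be the iterates (3.1) for problem (1.1).*

(i) *The values $f(s_k)$ are nonincreasing. In the nondegenerate case, $f(s_{k_{\max}})=f(s_{\rm opt})$. In the degenerate case, $\theta_1\le0$ and*

$$
f(s_{k_{\max}})+\frac{\tau^2\theta_1}2\le f(s_{\rm opt})\le f(s_{k_{\max}}),\qquad \tau^2:=\Delta^2-\|(H-\theta_1I)^\dagger g\|^2\ge0. \tag{4.6}
$$

(ii) *In the nondegenerate case with $\theta_1<\theta_n$, for $0\le k\le k_{\max}$,*

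$$
0\le f(s_k)-f(s_{\rm opt})\le2\|H_{\rm opt}\|\,\zeta_k^2,\qquad \|s_k-s_{\rm opt}\|\le2\sqrt\varkappa\,\zeta_k, \tag{4.7}
$$

*where*

$$
\zeta_k=\min\left\{\frac{\Delta}{\mathscr T_{k+1}(\eta)},\ \frac{2\|g\|\,\epsilon_k^{\rm ra}(\eta)}{\theta_n-\theta_1}\right\},\qquad
\epsilon_k^{\rm ra}(\eta)=\frac{\big(\eta+\sqrt{\eta^2-1}\big)^{-k}}{\eta^2-1}.
$$

*Proof.* (i) Monotonicity holds because the subspaces $\mathcal K_k$ are nested. In the nondegenerate case, $H_{\rm opt}^\dagger g=-s_{\rm opt}$, so the right side of (3.2) vanishes by (2.1). In the degenerate case, $\lambda_{\rm opt}=-\theta_1$ and $\|H_{\rm opt}^\dagger g\|\le\Delta$, so (3.2) is (4.6).

(ii) Since $b=\|H_{\rm opt}\|$, by Theorem 4.1 it suffices to show that $\Gamma^{-k}d\le\zeta_k$. We have

$$
s_{\rm opt}+\alpha g=(I-\alpha H_{\rm opt})s_{\rm opt}=(\alpha I-H_{\rm opt}^{-1})g.
$$

Take $\alpha=2/(a+b)$ in the middle expression and $\alpha=(a^{-1}+b^{-1})/2$ in the last. As the spectrum of $H_{\rm opt}$ lies in $[a,b]$, this gives

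$$
d\le\frac\Delta\eta\qquad\text{and}\qquad d\le\frac{b-a}{2ab}\|g\|=\frac{2\|g\|}{(\theta_n-\theta_1)(\eta^2-1)},
$$

where we used $\eta^2-1=4ab/(b-a)^2$. Multiply both inequalities by $\Gamma^{-k}$. The second right side becomes exactly the second entry of $\zeta_k$. The first becomes at most the first entry, because

$$
\Gamma^k\eta=\tfrac12\big(\Gamma^{k+1}+\Gamma^{k-1}\big)\ge\mathscr T_{k+1}(\eta).\qquad\square
$$

**Remark 4.1.** The constants explain why best approximation is unnecessary. In [10], rescaling is estimated by the triangle inequality and costs a factor $2$, which leaves no room for loss in the polynomial. Here the bound $d/T$ in (4.4) exceeds $\Gamma^{-k}d$ by the factor $2/(1+\Gamma^{-2k})$. Rescaling the projection, however, costs only $\sqrt{2/(1+\cos\varphi)}\le\sqrt{1+\Gamma^{-2k}}$. The product of the two factors is less than $2$.

**Remark 4.2.** The quantity $\Gamma^{-k}d$ can be smaller than $\zeta_k$ by an arbitrarily large factor. Fix $H$, $\Delta$ and $\lambda_{\rm opt}>\max\{0,-\theta_1\}$. Let $s_{\rm opt}$ tend to an eigenvector of $H$ along the sphere of radius $\Delta$, and set $g=-H_{\rm opt}s_{\rm opt}$. Then $d\to0$, whereas for fixed $k$ the value $\zeta_k$ stays bounded away from zero, because $\|g\|\ge a\Delta$.

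### 4.3 The weighted-norm TRS

Let $M$ be symmetric positive definite, and replace the constraint in (1.1) by $\|x\|_M:=\sqrt{x^\top Mx}\le\Delta$. The preconditioned method minimizes $f$ under this constraint over the Krylov subspaces generated by $M^{-1}H$ and $M^{-1}g$. As in [10, Section 4.3], the substitution $y=M^{1/2}x$ turns the problem and its iterates into (1.1) and (3.1) for

$$
\widehat H=M^{-1/2}HM^{-1/2},\qquad \widehat g=M^{-1/2}g.
$$

It preserves objective values, and $\|y\|=\|x\|_M$. Theorems 4.1 and 4.2 therefore hold for the weighted problem, with $s_k-s_{\rm opt}$ measured in the $M$-norm. All hypotheses and constants, including $d$ and $\tau$, then refer to the transformed problem.

## 5 Concluding remarks

We have derived the convergence theorem of [10] by inserting two trial vectors into the identity (2.2). The projection of $s_{\rm opt}$ onto the range of $H_{\rm opt}$ settles breakdown, whether or not the problem is degenerate. The rescaled projection of $s_{\rm opt}$ onto $\mathcal K_k$ gives the error bounds in the nondegenerate case. The two entries of $\zeta_k$, originally obtained from two different approximation problems, both come from estimating the same initial distance $d$.

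## References

[1] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *Advances in Neural Information Processing Systems 31*, 2018. arXiv:1806.09222.

[2] B. Feng and G. Wu. On convergence of the generalized Lanczos trust-region method for trust-region subproblems. arXiv:2207.12674, 2022.

[3] D. M. Gay. Computing optimal locally constrained steps. *SIAM J. Sci. Statist. Comput.*, 2:186–197, 1981.

[4] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.*, 9:504–525, 1999.

[5] N. I. M. Gould and V. Simoncini. Error estimates for iterative algorithms for minimizing regularized quadratic subproblems. Technical Report RAL-TR-2019-004, Rutherford Appleton Laboratory, 2019.

[6] Z. Jia and F. Wang. The convergence of the generalized Lanczos trust-region method for the trust-region subproblem. *SIAM J. Optim.*, 31:887–914, 2021. Numbering follows arXiv:1908.02094.

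[7] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4:553–572, 1983.

[8] B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, Philadelphia, 1998.

[9] Y. Saad. *Iterative Methods for Sparse Linear Systems*. PWS, Boston, 1996.

[10] L.-H. Zhang, C. Shen, and R.-C. Li. On the generalized Lanczos trust-region method. *SIAM J. Optim.*, 27:2110–2142, 2017. Numbering follows the preprint of March 12, 2017.
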